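# How Much Error Does the Half-Integrality Test Tolerate?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A clutter has the max-flow min-cut property if, for all capacities, half-integral packings are no larger than integral ones. We allow this test an error $e(\nu)$, where $\nu$ is the integral optimum, and locate the critical error at $\nu/(\log\nu)^{1+o(1)}$. If $e(t)/t$ is nonincreasing and $\sum e(t)/t^2$ converges, the fractional optimum is $(1+o(1))\nu$. If $e\ge1$ and $e(t)(\log t)/t\to\infty$, there are clutters which pass the test for all capacities and have an arbitrarily large integrality gap.

## 1. INTRODUCTION

Let $H$ be a finite hypergraph with vertex set $V$, nonempty edges, and edge-vertex incidence matrix $A$. A *capacity* is a vector $w\in\mathbb Z_+^V$. A *$w$-packing* is a list of edges, repetitions allowed, in which each vertex $v$ occurs at most $w_v$ times. We write $\nu(w)$ for the maximum length of a $w$-packing, and

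$$\nu_{1/2}(w)=\tfrac12\nu(2w),\qquad \nu^*(w)=\max\{y\mathbf 1\mid y\ge0,\ yA\le w\} \tag{1}$$

for the half-integral and fractional optima. If one of these three numbers is zero, so are the others. None of them changes when nonminimal edges are deleted, so every example may be turned into a *clutter*, in which no edge contains another.

The system $Ax\ge\mathbf 1$, $x\ge0$ is total dual integral exactly when $\nu=\nu^*$ for all capacities. Lovász [7] proved that it suffices to check $\nu=\nu_{1/2}$ for all capacities (see also [10, Chapter 79]). Schrijver [9, Theorem 3] gave such a test for arbitrary feasible rational systems, with an additional dyadic condition which is automatic here. Related exact results are due to Schrijver and Seymour [11] for other denominators, and to Guenin and Tunçel [6] for dyadic and other dense sets of multipliers.

In this paper we ask how far the equality in the test can be relaxed. Let $e$ be a nonnegative function on the positive integers. We say that $H$ *passes the test with error $e$* if

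$$\nu_{1/2}(w)\le\nu(w)+e(\nu(w))\quad\text{for every capacity } w \text{ with }\nu(w)\ge1. \tag{2}$$

A constant error $c$ gives $\nu^*\le\nu+2c$, by the digit-by-digit rounding familiar from Lovász, Spencer and Vesztergombi [8]. For larger errors the question is whether rounding half-integral solutions is enough to bound the integrality gap. In the work of Garg, Kumar and Sebő [5] on plane multiflows, for example, the step from fractional to half-integral solutions is a separate theorem.

In Section 2 we observe that the doubling argument of [9] still bounds $\nu^*/\nu$ if $e(t)/t$ is nonincreasing and $\sum e(t)/t^2<\infty$. Our main result, Theorem 8, is that no argument can do much better: *if $e(t)\ge1$ for all $t$ and $e(t)(\ln t)/t\to\infty$, then $\nu^*/\nu$ is unbounded on the clutters satisfying* (2). In particular, the error

$$e(t)=t/(1+\ln t)^\theta \tag{3}$$

forces a bounded gap for every $\theta>1$ and for no $\theta<1$.

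For a linear error the gap becomes polynomial. For each of the numbers $\alpha=1+1/(2d)$, $d=1,2,\dots$, Theorem 7 gives clutters with $\nu^*(\mathbf 1)$ arbitrarily large and

$$\nu(w)\ge\lfloor\nu_{1/2}(w)/\alpha\rfloor\ \text{ for all } w,\qquad \nu^*(\mathbf 1)\ge(\nu(\mathbf 1)/5)^\alpha. \tag{4}$$

At $\alpha=1$, by contrast, the first inequality implies $\nu^*\le\nu+1$.

The series $\sum e(t)/t^2$ is the one in the theorem of de Bruijn and Erdős [1] on nearly subadditive sequences, whose sharpness was shown by Füredi and Ruzsa [3]. Those results concern a single sequence, as if (2) were required only along the multiples of one capacity. Our examples must satisfy (2) for all capacities at once, and hence in all their minors. We know of no published example of this kind.

## 2. ERRORS WHICH ARE TOLERATED

We first carry an error term through the doubling argument.

**PROPOSITION 1.** *Let $e(t)/t$ be nonincreasing, and let $H$ pass the test with error $e$. If $\nu(w)\ge2^r$ for an integer $r\ge0$, then*

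$$\nu^*(w)\le\nu(w)\exp\Big(\sum_{j\ge r}e(2^j)/2^j\Big). \tag{5}$$

*Proof.* Put $t_j=\nu(2^jw)$. Then $t_j\ge2^{j+r}$, so (2) gives

$$t_{j+1}\le2t_j\big(1+e(t_j)/t_j\big)\le2t_j\exp\big(e(2^{j+r})/2^{j+r}\big).$$

Rounding an optimal fractional packing down to multiples of $2^{-j}$ shows that $t_j/2^j\to\nu^*(w)$. This yields (5). ∎

By Cauchy's condensation test, the series in (5) converges if and only if $\sum e(t)/t^2$ does. In that case $\nu^*/\nu$ is bounded, and tends to 1 as $\nu\to\infty$, uniformly in $H$ and $w$.

## 3. A FAMILY OF HYPERGRAPHS

Fix an integer $d\ge1$ and a prime $k$, and put

$$\sigma=1/(2d),\qquad\alpha=1+\sigma,\qquad\kappa=\tfrac12-2^{-\alpha}>0.$$

Let $P$ be the affine plane of order $k$. It has $k^2$ points and $k^2+k$ lines. The vertex set of our hypergraph is a disjoint union of *cells* $C_1,\dots,C_m$, numbered arbitrarily. There is one cell for each line $L$ and one for each $k$-element set $S\subseteq P$. (So a line has two cells, one in each role.)

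The cell $C_l$ has $q_l$ vertices and a weight $\eta_l$, where

$$q_1=1,\quad\eta_1=\tfrac14,\qquad q_{l+1}=\Big\lceil\frac{3k^2q_l}{\kappa\eta_l}\Big\rceil,\quad\eta_{l+1}=\frac{\eta_l}{2q_l}.$$

The $q_l$ increase, and

$$\sum_l\eta_l\le\frac12,\qquad\sum_{l>j}\eta_l\le\frac{\eta_j}{q_j},\qquad\frac{3k^2}{q_{j+1}}\le\frac{\kappa\eta_j}{q_j}. \tag{6}$$

The *profile* of a set $E$ of vertices is the vector $z\in[0,1]^m$ with $z_l=|E\cap C_l|/q_l$. We write $z_L$ and $z_S$ for the components belonging to a line and to a $k$-element set, respectively. For any $z\in[0,1]^m$, let $F(z)$ be the maximum of $\sum_{p\in P}y_p$ over all real $y\ge0$ such that

$$\sum_{p\in L}y_p\le z_L^\alpha\ \text{ for each line } L,\qquad y_p\le z_S^\alpha\ \text{ for each } S \text{ and each } p\in S. \tag{7}$$

Define

$$\Phi(z)=F(z)+\sum_l\eta_lz_l. \tag{8}$$

The edges of the hypergraph $H_{d,k}$ are the sets whose profile satisfies $\Phi(z)\ge1$.

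The exponent $\alpha>1$ penalizes edges which are spread thinly over many cells, and this creates the gap. The linear term in (8) will pay for rounding to whole numbers of vertices.

**PROPOSITION 2.** *In $H_{d,k}$ we have $\nu^*(\mathbf 1)\ge k$ and $\nu(\mathbf 1)\le5k^{1/\alpha}$.*

*Proof.* For a point $p$, take the union of all cells whose line or set contains $p$. This is an edge, since the unit vector at $p$ satisfies (7). Each vertex lies in $k$ of these $k^2$ edges, so $\nu^*(\mathbf 1)\ge k$.

Now let $z^1,\dots,z^n$ be the profiles of disjoint edges, so that $\sum_iz^i_l\le1$ for each $l$. By (6), $F(z^i)\ge\frac12$. Choose $y^i\ge0$ with component sum $\frac12$ satisfying (7) for $z^i$. Call $i$ *heavy* if $y^i_p>1/k$ for some point $p$. In that case $z^i_S>k^{-1/\alpha}$ for every $S$ containing $p$.

Suppose there were $\lceil k^{1/\alpha}\rceil$ heavy indices. As this number is at most $k$, one set $S$ would contain such a point for each of them, giving $\sum_iz^i_S>1$. So fewer than $k^{1/\alpha}$ indices are heavy.

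Suppose that $i$ is not heavy. Choose a line $L$ uniformly at random, and put $Y=k\sum_{p\in L}y^i_p$. The line contains a given point with probability $1/k$, and two given points with probability less than $1/k^2$. Hence

$$\mathbb EY=\tfrac12,\qquad\mathbb EY^2\le k\sum_p(y^i_p)^2+\tfrac14\le\tfrac34.$$

Since $Y^{1/\alpha}\ge\min\{Y,1\}\ge Y-Y^2/4$, it follows from (7) that

$$\mathbb Ez^i_L\ge k^{-1/\alpha}\,\mathbb EY^{1/\alpha}\ge\tfrac14k^{-1/\alpha}.$$

So at most $4k^{1/\alpha}$ indices are not heavy. ∎

## 4. ROUNDING HALF-INTEGRAL PACKINGS

We give two ways of turning a $2w$-packing of $H_{d,k}$ into a $w$-packing. Both prescribe the profiles of the new edges, and then choose the vertices in each cell separately by means of the following fact.

**PROPOSITION 3.** *Let $D_1,\dots,D_N$ be subsets of a finite set $C$, and let $w\in\mathbb Z_+^C$ be such that each $v$ lies in at most $2w_v$ of them. Let $c_1,\dots,c_n$ be nonnegative integers. Suppose that for each $J\subseteq\{1,\dots,n\}$ there are $\beta_1,\dots,\beta_N\in[0,\frac12]$ with*

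$$\sum_i\beta_i\le|J|,\qquad\sum_{s\in J}c_s<1+\sum_i\beta_i|D_i|. \tag{9}$$

*Then there are subsets of $C$ of sizes $c_1,\dots,c_n$ such that each $v$ lies in at most $w_v$ of them.*

*Proof.* By Gale's theorem [4], such subsets exist if and only if $\sum_{s\in J}c_s\le\sum_v\min\{w_v,|J|\}$ for every $J$. We have

$$\sum_i\beta_i|D_i|=\sum_v\ \sum_{i:\,v\in D_i}\beta_i\le\sum_v\min\{w_v,|J|\}.$$

As both sides of Gale's condition are integers, it follows from (9). ∎

The first rounding method merges the edges in pairs, and supplements each pair from a third edge. For $a,b,c\ge0$ put

$$T(a,b,c)=\tfrac12a+\tfrac12b+\sigma\big(c-\min\{a,b,c\}\big). \tag{10}$$

This is a convex combination of $a,b,c$ with coefficients at most $\frac12,\frac12,\sigma$, respectively. We apply $T$ to vectors componentwise.

**PROPOSITION 4.**

(i) *If $a,b,c\in[0,1]^m$ all satisfy $\Phi\ge1$, then for each $j$*

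$$\Phi(T(a,b,c))\ge1+\kappa\eta_j\big(\max\{a_j,b_j\}-c_j\big).$$

(ii) *If $z,z'\in[0,1]^m$, $\delta\ge0$, and $z'_l\ge z_l-\delta$ for all $l$, then $\Phi(z')\ge\Phi(z)-3k^2\delta$.*

*Proof.* Put $\lambda=2^{-\alpha}$ and $\lambda'=1-2\lambda=1-2^{-\sigma}$. From $2d\le2^d$ we get $\sigma^\sigma\ge2^{-1/2}>\ln2$, and hence

$$0<\lambda'\le\sigma\ln2\le\sigma^\alpha\le\sigma. \tag{11}$$

First let $a,b,c$ be nonnegative numbers with minimum $\mu$, so that

$$T(a,b,c)=\mu+\tfrac12(a-\mu)+\tfrac12(b-\mu)+\sigma(c-\mu). \tag{12}$$

The function $h(u)=(\mu+u)^\alpha-\mu^\alpha$ is convex on $u\ge0$ and vanishes at 0, so it is superadditive. For $0\le\rho\le1$, convexity of the power function also gives

$$h(\rho u)\ge(\rho\mu+\rho u)^\alpha-(\rho\mu)^\alpha=\rho^\alpha h(u).$$

Therefore (11) and (12) imply

$$T(a,b,c)^\alpha\ge\mu^\alpha+\lambda h(a-\mu)+\lambda h(b-\mu)+\lambda'h(c-\mu)=\lambda a^\alpha+\lambda b^\alpha+\lambda'c^\alpha, \tag{13}$$

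$$T(a,b,c)\ge\lambda a+\lambda b+\lambda'c+\kappa\big(\max\{a,b\}-\mu\big). \tag{14}$$

Now let $a,b,c$ be vectors, with optimal solutions $y^a,y^b,y^c$ of (7). By (13), the vector $\lambda y^a+\lambda y^b+\lambda'y^c$ satisfies (7) for $T(a,b,c)$. Thus

$$F(T(a,b,c))\ge\lambda F(a)+\lambda F(b)+\lambda'F(c).$$

Applying (14), whose last term is nonnegative, to the linear part of $\Phi$ proves (i).

For (ii), note that $(z'_l)^\alpha\ge z_l^\alpha-2\delta$, since $\alpha\le2$. Take an optimal $y$ for $z$, and replace each $y_p$ by $\max\{y_p-2\delta,0\}$. Each left hand side in (7) then either decreases by at least $2\delta$ or becomes zero. So $F(z')\ge F(z)-2k^2\delta$. The linear part decreases by at most $\delta/2$. ∎

**PROPOSITION 5.** *In $H_{d,k}$ we have $\nu(w)\ge\lfloor\nu_{1/2}(w)/\alpha\rfloor$ for every capacity $w$.*

*Proof.* Take a $2w$-packing of length $N=\nu(2w)$, and put $n=\lfloor N/(2\alpha)\rfloor$. We may assume $n\ge1$. Since $2n+n/d\le N$, we have $2n+\lceil n/d\rceil\le N$.

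Order the members of the packing lexicographically by profile. Call the smallest $\lceil n/d\rceil$ of them *reserves*, and let $u$ be the largest profile of a reserve. Choose $2n$ other members, called *main* edges. The *level* of a main edge with profile $a$ is the first $l$ with $a_l\ne u_l$, or $m+1$ if $a=u$. The level of a pair of main edges is the smaller of their levels. A pair with profiles $a,b$ and level $l\le m$ is *odd* if the integer $q_l(a_l+b_l)$ is odd.

First, we split the main edges into pairs, with at most one odd pair on each level. For $l=1,\dots,m$ in turn, consider the main edges of level $l$ which are still unpaired. Pair those with equal parity of $q_la_l$ for as long as possible. At most two remain. If two remain, pair them. If one remains, pair it with any other unpaired main edge; such an edge exists by parity, and has a larger level. All pairs formed in this step have level $l$, and only the last can be odd. At the end, pair the remaining edges of level $m+1$ arbitrarily.

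Secondly, we define the new profiles. Assign a reserve to each pair, using each reserve at most $d$ times. For a pair with profiles $a,b$ whose reserve has profile $c$, put $z=T(a,b,c)$. Obtain $z'$ by rounding each $z_l$ down to a multiple of $1/q_l$, except that for an odd pair of level $l$ the component $z_l$ is rounded up.

We claim that $\Phi(z')\ge1$. This is clear if $a=b=c$. Otherwise let $j$ be the first position in which $a,b,c$ do not all agree. Lexicographically, $u$ lies between $c$ and each of $a,b$. So all four vectors agree before position $j$, and

$$c_j\le u_j\le\min\{a_j,b_j\},\qquad\max\{a_j,b_j\}\ge c_j+1/q_j. \tag{15}$$

In particular, $z_l=a_l$ for $l<j$, we have $z_j=(a_j+b_j)/2$, and the level of the pair is at least $j$. If the level exceeds $j$, then $z_j=u_j$. If it equals $j$, then $z_j$ is a multiple of $1/q_j$ or is rounded up. Hence $z'_l\ge z_l$ for $l\le j$, while each later component loses at most $1/q_{j+1}$. By Proposition 4, (15) and (6),

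$$\Phi(z')\ge1+\frac{\kappa\eta_j}{q_j}-\frac{3k^2}{q_{j+1}}\ge1,$$

where the negative term is absent if $j=m$. This proves the claim.

Finally, we apply Proposition 3 in each cell $C_l$. The $D_i$ are the intersections of the given edges with $C_l$, and the $c_s$ are the numbers $q_lz'_l$ of the $n$ pairs. For a set $J$ of pairs, let $\beta_i$ be the total coefficient of the $i$th edge in the convex combinations (10) which give $z_l$ for these pairs. Then $\sum_i\beta_i=|J|$, and $\beta_i\le\frac12$ because $d\sigma=\frac12$. At most one pair is rounded up in this cell, so (9) holds.

The $n$ profiles $z'$ are therefore realized by sets using each vertex $v$ at most $w_v$ times. By the claim, these sets are edges. ∎

For long packings we can do better by keeping a random half of the edges, after trimming their unusually large components.

**PROPOSITION 6.** *In $H_{d,k}$, if $N=\nu(2w)\ge k^{10}$, then $\nu(w)\ge\frac12N-6N^{4/5}$.*

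*Proof.* Put $x=N^{1/5}\ge k^2$ and $K=\lceil x^3\rceil$. The assertion is trivial for $x\le12$, so assume $x>12$. Let $z^1,\dots,z^N$ be the profiles of a $2w$-packing. Let $\tau_l$ be the $K$th largest of $z^1_l,\dots,z^N_l$, and put

$$b^i_l=\min\{z^i_l,\tau_l\}.$$

First, we show that this trimming seldom changes $F$. By (7), $F(z)$ depends only on the $2k^2+k$ functions

$$g(z)=z_L\quad(L\text{ a line}),\qquad g(z)=\min_{S\ni p}z_S\quad(p\in P). \tag{16}$$

Call $i$ *exceptional* if, for one of these functions $g$, fewer than $K$ indices $i'$ satisfy $g(z^{i'})\ge g(z^i)$. Each $g$ accounts for at most $K-1$ exceptional indices, so there are at most $3x^4$ in all. If $i$ is not exceptional, then $\tau_l\ge g(z^i)$ for every $g$ and every component $l$ occurring in $g$. So $g(b^i)=g(z^i)$ for all $g$, and $F(b^i)=F(z^i)$.

Secondly, we see how to repair the linear part of $\Phi$. If $b^i\ne z^i$, let $l(i)$ be the first position in which these vectors differ. Trimming lowers the linear part by at most $\sum_{l\ge l(i)}\eta_l$. By (6), one additional vertex in any cell $C_j$ with $j<l(i)$ makes up for this loss. Adding a vertex does not decrease $F$.

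List the indices with $b^i\ne z^i$ as $i_1,i_2,\dots$, in nondecreasing order of $l(i)$. Let $n_j$ be the number of them with $l(i)=j$. These indices have $z^i_j>\tau_j$, so $n_j<K$. We give the cell $C_j$ a supply of $\lceil n_j/2\rceil$ *tokens*, each standing for one additional vertex.

Thirdly, we choose a set $R\subseteq\{1,\dots,N\}$ with $|R|\ge\frac12N-2x^4$ which contains at most half of each of the sets

$$\{i\mid z^i_l\ge\zeta\}\quad(1\le l\le m,\ 0\le\zeta\le\tau_l),\qquad\{i_{K+1},\dots,i_r\}\quad(r\ge2K). \tag{17}$$

There are at most $(m+1)N$ such sets, each with at least $K$ elements. Put each index into $R$ independently with probability $\frac12-\frac1x$. By the Chernoff–Hoeffding bound [2], a binomial variable with $n$ trials deviates from its mean by $\varepsilon n$ or more, in a given direction, with probability at most $\exp(-2\varepsilon^2n)$. So each requirement on $R$, including the one on its size, fails with probability at most $\exp(-2x)$. The number of requirements is at most

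$$(m+2)N\le2^{k^2}x^5\le2^xx^5<\exp(2x).$$

Hence a suitable $R$ exists.

Delete from $R$ the exceptional indices and the $i_r$ with $r\le2K$. As $2K\le x^4$, the remaining set $R'$ has at least $\frac12N-6x^4$ elements.

If $i_r\in R'$, then by (17) at most $(r-K)/2$ of $i_1,\dots,i_r$ belong to $R'$. On the other hand, at least $r-K$ indices have $l(i)<l(i_r)$, so the cells before $C_{l(i_r)}$ have at least $(r-K)/2$ tokens. Handing out the tokens in the order of their cells, we can thus give each $i\in R'$ with $b^i\ne z^i$ a token of a cell $C_j$ with $j<l(i)$.

For $i\in R'$, the new profile is $b^i$, increased by $1/q_j$ in position $j$ if $i$ holds a token of $C_j$. It lies in $[0,1]^m$, since a cell with tokens has $\tau_j<1$. By the first two steps it satisfies $\Phi\ge1$.

It remains to check (9) in a cell $C_l$, where $D_i$ is again the intersection of the $i$th given edge with $C_l$. Let $J\subseteq R'$. Taking $\zeta=0$ in (17) shows that $2|J|\le N$. Put $\beta_i=\frac12$ for the $2|J|$ largest sets $D_i$, and $\beta_i=0$ otherwise. If $N_h$ denotes the number of $i$ with $|D_i|\ge h$, then

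$$\sum_i\beta_i|D_i|=\sum_{h\ge1}\min\{|J|,N_h/2\}. \tag{18}$$

For $h\le q_l\tau_l$, the choice of $R$ ensures that at most $\min\{|J|,N_h/2\}$ indices $i\in J$ have $q_lb^i_l\ge h$. So these terms of (18) add up to at least $\sum_{i\in J}q_lb^i_l$. For $h=q_l\tau_l+1$ we have $N_h\ge n_l$, so the members of $J$ hold at most $\min\{|J|,N_h/2\}+\frac12$ tokens of $C_l$. This proves (9), and Proposition 3 gives a $w$-packing of length $|R'|$. ∎

## 5. ERRORS WHICH ARE NOT TOLERATED

We collect the properties of the construction, and then choose its parameters.

**THEOREM 7.** *Let $d\ge1$ be an integer, $\alpha=1+1/(2d)$, and $k$ a prime. There is a clutter such that:*

(i) *$\nu(w)\ge\lfloor\nu_{1/2}(w)/\alpha\rfloor$ for every capacity $w$;*

(ii) *$\nu_{1/2}(w)\le\nu(w)+26\,\nu(w)^{4/5}$ whenever $\nu(w)\ge k^{10}$;*

(iii) *$\nu^*(\mathbf 1)\ge k$ and $\nu(\mathbf 1)\le5k^{1/\alpha}$.*

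*Proof.* Take the minimal edges of $H_{d,k}$. Propositions 5 and 2 give (i) and (iii). If $t=\nu(w)\ge k^{10}$, then (i) gives $k^{10}\le\nu(2w)<3(t+1)\le6t$. Now (ii) follows from Proposition 6, since $6^{9/5}<26$. ∎

**THEOREM 8.** *Suppose that $e(t)\ge1$ for all positive integers $t$, and that $e(t)(\ln t)/t\to\infty$. Then for every positive integer $G$ there is a clutter which passes the test with error $e$ and satisfies $\nu^*(\mathbf 1)\ge G\,\nu(\mathbf 1)>0$.*

*Proof.* Put $B=4\ln(5G)$. Choose $d\ge2$ so large that

$$e(t)\ge\max\{20Bt/\ln t,\ 26t^{4/5}\}\quad\text{for all } t\ge d. \tag{19}$$

By Bertrand's postulate there is a prime $k$ with $(5G)^{2d+1}\le k\le2(5G)^{2d+1}$. Then $d\le k$ and $\ln k\le Bd$. The clutter of Theorem 7 has

$$\nu^*(\mathbf 1)/\nu(\mathbf 1)\ge\tfrac15k^{1-1/\alpha}=\tfrac15k^{1/(2d+1)}\ge G.$$

To verify (2), let $t=\nu(w)\ge1$. By Theorem 7(i), $\nu(2w)<(2+1/d)(t+1)$. As $\nu(2w)$ is an integer, this gives

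$$\nu_{1/2}(w)-t\le1+\tfrac12\lfloor t/d\rfloor. \tag{20}$$

If $t<d$, the right hand side equals 1, which is at most $e(t)$. If $d\le t<k^{10}$, then $\ln t\le10Bd$, and the right hand side is at most

$$2t/d\le20Bt/\ln t\le e(t).$$

If $t\ge k^{10}$, then (2) follows from Theorem 7(ii) and (19). ∎

Proposition 1 and Theorem 8 prove the assertion made about (3). Also, (20) with $d=2$ gives $\nu_{1/2}(w)\le2\nu(w)$ for every $w$. So a half-integral gap of at most 2, with no additive term, is compatible with $\nu^*(\mathbf 1)\ge(\nu(\mathbf 1)/5)^{5/4}$ and $\nu^*(\mathbf 1)$ arbitrarily large.

Two questions remain open. The first concerns the narrow range of errors between the two results, which contains (3) with $\theta=1$. The second is whether the hypothesis $e\ge1$ can be removed, and in particular whether $\nu_{1/2}\le(1+\varepsilon)\nu$ for all capacities, without any rounding, bounds the gap when $\varepsilon$ is small.
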